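# The Asymptotic Approximation Threshold of Maximum Profit Hypergraph Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hypergraph assignment problem with nonnegative profits on partitioned hypergraphs that have part size at most $d$ and contain all ordinary edges. We show that the configuration formulation of Borndörfer and Heismann has integrality gap $(\frac12+o(1))\sqrt d$ as $d\to\infty$. For fixed $d$, a randomized polynomial-time rounding attains this ratio. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves the leading constant $\frac12$. The lower bounds rest on a construction of many pairwise crossing partitions of a set of asymptotically minimum size.

**Keywords:** 90C27; hypergraph assignment; extended formulation; integrality gap; hardness of approximation; covering array.

## 1 Introduction

The hypergraph assignment problem (HAP) asks for an optimal perfect matching in a bipartite hypergraph. It was studied in [Borndörfer and Heismann, 2015], with emphasis on partitioned hypergraphs, in which every hyperedge joins two parts of at most $d$ vertices each. That paper establishes hardness for $d=2$. It also gives an extended formulation, of polynomial size for fixed $d$, that implies all clique inequalities.

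We determine how far these two results can be improved when the parts are large. Some assumption is needed before one can speak of approximation, because feasibility alone is NP-hard. We assume that all ordinary edges are present, and we maximize a nonnegative profit. This is equivalent to maximum weight matching in partitioned hypergraphs. The best earlier ratio we know is $2\sqrt d$, see [Beckenbach and Borndörfer, 2016].

Suppose that every hyperedge has at most $s$ vertices on each side, and put
$$\kappa:=\min\{s,\sqrt d\}.$$
The choice $s=d$ imposes no restriction and gives $\kappa=\sqrt d$. We prove three statements.

- The extended formulation can be rounded with expected loss at most $\frac\kappa2(1+\kappa^{-1/2})^3$ (Theorem 5.1).
- Its integrality gap is at least $(\frac12-o(1))\kappa$ (Theorem 5.2).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm has ratio at least $(\frac12-o(1))\kappa$ (Theorem 4.1).

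Here $o(1)$ refers to $\kappa\to\infty$. Under this complexity assumption, no tractable strengthening of the formulation, by cutting planes or semidefinite constraints, can improve its leading constant. The results are asymptotic and do not determine the gap for small part sizes such as $d=2$.

Section 2 fixes the terminology, and Section 3 describes the earlier work that we use. The hardness result is proved in Section 4, and the extended formulation is analyzed in Section 5. Both lower bounds need a family of partitions, which is constructed in Section 6.

## 2 Terminology

The notions in the first two definitions are those of [Borndörfer and Heismann, 2015].

**Definition 2.1.** A *bipartite hypergraph* $G=(U,V,E)$ has disjoint vertex sets with $|U|=|V|$, and each hyperedge $e\in E$ satisfies $|e\cap U|=|e\cap V|>0$. Hyperedges with two vertices are *edges*. We call $G$ *partitioned* with part size at most $d$ if $U$ and $V$ are divided into *parts* of at most $d$ vertices such that each hyperedge meets exactly one part on each side. For a part $\Pi$, let $\delta(\Pi)$ be the set of hyperedges that meet $\Pi$.

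**Definition 2.2.** A *matching* is a set of pairwise disjoint hyperedges. A *hyperassignment* is a matching that covers $U\cup V$. A *configuration* of a part $\Pi$ is a matching $C\subseteq\delta(\Pi)$ that covers $\Pi$. We write $\mathcal C_\Pi$ for the set of these configurations.

**Problem 2.3** (Max-HAP$(d,s)$).

*Input:* A partitioned hypergraph with part size at most $d$ and hyperedge size at most $2s$ that contains every edge $\{u,v\}$ with $u\in U$, $v\in V$, together with profits $p\colon E\to\mathbb Q_{\ge0}$.

*Output:* A hyperassignment $H$ that maximizes $p(H)=\sum_{e\in H}p(e)$.

In such a hypergraph every matching extends to a hyperassignment, so it suffices to find a matching of large profit. A randomized algorithm has *ratio* $\rho$ if it always returns a hyperassignment and its expected profit is at least $1/\rho$ times the optimum. The parameters $d$ and $s$ are constants in all statements about running time.

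Our hard instances have the following structure inside their parts. We write $[R]=\{1,\dots,R\}$.

**Definition 2.4.** Let $|I|=\sigma$ and $|A|=k\ge2$. A *$(\sigma,k,R)$-system* is a family of *cells* $S(\alpha,a)\subseteq I\times A$, indexed by *labels* $\alpha\in[R]$ and *ports* $a\in A$, such that:

1. every cell contains exactly one element of $\{i\}\times A$ for each $i\in I$;
2. the $k$ cells with a given label partition $I\times A$;
3. any two cells with different labels intersect.

Properties 2 and 3 imply that the cells are distinct, and that $\sigma\ge k$ if $R\ge2$.

**Definition 2.5.** A *game* with alphabet size $R$ consists of left variables, right variables, and constraints. Each constraint $j$ joins a left and a right variable and has a relation $\Phi_j\subseteq[R]^2$. Several constraints may join the same pair. A labeling of the variables by elements of $[R]$ *satisfies* $j$ if the pair of labels at its ends lies in $\Phi_j$. In a *weighted* game, the constraints have positive weights $\mu_j$ with sum 1, and the *value* is the largest weight that a labeling satisfies.

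## 3 Relation to Other Problems

The bound $2\sqrt d$ of [Beckenbach and Borndörfer, 2016] concerns the canonical LP, and the exponent $\frac12$ is optimal for that LP. This leaves open what the extended formulation, or an arbitrary algorithm, can achieve.

Max-HAP$(d,s)$ is a special case of weighted set packing with sets of size at most $K=2s$. For unweighted $K$-set packing, the clique inequalities give an integrality gap of at most $(K+1)/2$ [Chan and Lau, 2012], and local search gives ratio $(K+1)/3+\varepsilon$ [Cygan, 2013]. Hardness within $\Omega(K/\log K)$ was proved in [Hazan et al., 2006]. It was raised to $(\frac1{12}-o(1))K$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, in [Lee et al., 2025]. As far as we know, later improvements in the hardness of constraint satisfaction bring that reduction to $\frac18$. Our construction gives $\frac14$ as a by-product.

Both of these reductions encode the labels of a variable by crossing partitions, and we take this idea from them. The gadget of [Lee et al., 2025] is an affine plane, so it has about as many labels as ports. Their constraints involve more than two variables, whereas a hyperedge of a partitioned hypergraph meets only two parts.

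Games in which every variable occurs in at most $k$ constraints can be approximated within $(k+1)/2$ [Lee and Manurangsi, 2024]. This is asymptotically optimal under randomized reductions [Minzer and Zheng, 2024]. Lemma 4.3 is a version of the random sparsification behind that result. It requires an alphabet of size $k^c$ with $c$ large.

Families with properties 2 and 3 of Definition 2.4 are called qualitatively independent partitions, or covering arrays of strength two; see [Colbourn, 2004]. Their ground set has at least $k^2$ elements. The standard product of affine planes provides $k^c$ labels on about $ck^2$ elements, which would cost us a constant factor. The asymptotic solution of [Gargano et al., 1993] concerns fixed $k$ and $R\to\infty$. Our main new ingredient, Theorem 6.1, shows that $(1+o(1))k^2$ elements suffice for every fixed $c$. We do not know an earlier construction with this property.

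Our rounding uses a star forest on the parts, in the spirit of the forests of [Lee and Manurangsi, 2024]. Conflicts inside a part are resolved by the local ratio method [Bar-Noy et al., 2001], with sets ordered by size as in [Halldórsson et al., 2000].

## 4 Complexity

This section proves the following bound.

**Theorem 4.1.** *For every $\eta\in(0,\frac12)$ there is a $\kappa_0$ such that the following holds for all $d,s$ with $\kappa=\min\{s,\sqrt d\}\ge\kappa_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for Max-HAP$(d,s)$ has ratio $(\frac12-\eta)\kappa$. This is true even if all profits are 0 or 1.*

We start from a known hardness result.

**Theorem 4.2** [Minzer and Zheng, 2024]. *For every $\varepsilon>0$, every sufficiently large power of two $R$, and every $\gamma>0$, it is NP-hard to distinguish weighted games with alphabet size $R$ and value at least $1-\gamma$ from those with value at most $R^{-(1-\varepsilon)}$.*

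The first step bounds the number of constraints at each variable. Fix parameters with
$$0<\varepsilon<\tfrac18,\qquad k\ge2\varepsilon^{-4},\qquad R\ge(2k)^{1/\varepsilon}.\tag{1}$$
Take a weighted game with alphabet size $R$ and $n$ variables, and an integer $N\ge n/\varepsilon$. Let $\mu(z)$ be the total weight of the constraints at the variable $z$. The *sampled game* is the following random unweighted game.

1. Replace every variable $z$ by $\lceil N\mu(z)\rceil$ copies.
2. Draw $M=\lceil(1-\varepsilon)kN\rceil$ independent samples. A sample consists of a constraint $j$, chosen with probability $\mu_j$, and independent uniformly random copies of its two variables. It imposes $\Phi_j$ on these copies.
3. Simultaneously delete all samples that have an end occurring in more than $k$ samples.

There are at most $2N+n\le(2+\varepsilon)N$ copies, and $M\le kN$.

**Lemma 4.3.** *The sampled game has the following properties.*

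*(a) Each sample is deleted with probability at most $\varepsilon^2$.*

*(b) If the original value is at least $1-\varepsilon^2$, then with probability at least $\frac34$ some labeling satisfies at least $(1-\varepsilon)^2kN$ constraints.*

*(c) If the original value is at most $R^{-(1-\varepsilon)}$, then with probability at least $\frac34$ every labeling satisfies fewer than $(2+8\varepsilon)N$ constraints.*

*Proof.* (a) A sample hits a given copy with probability at most $1/N$. Fix a sample and one of its ends. The number of other samples at that end is binomial with mean at most $(1-\varepsilon)k$ and variance at most $k$. By Chebyshev's inequality, it is at least $k$ with probability at most $1/(\varepsilon^2k)\le\varepsilon^2/2$. Summing over the two ends proves (a).

(b) Give every copy the label that its variable has in an optimal labeling. By (a), the expected number of samples that are deleted or unsatisfied is at most $2\varepsilon^2M$. By Markov's inequality, this number exceeds $\varepsilon M$ with probability at most $2\varepsilon\le\frac14$.

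(c) Fix a labeling of the copies. Choosing a random copy of each variable turns it into a random labeling of the original game. The expected weight satisfied by this labeling equals the probability that one sample is satisfied. That probability is therefore at most $R^{-(1-\varepsilon)}$.

Put $T=\lceil(2+8\varepsilon)N\rceil$. Since $\mathrm eM/T\le2k\le R^\varepsilon$, the probability that at least $T$ samples are satisfied is at most
$$\binom MT R^{-(1-\varepsilon)T}\le R^{-(1-2\varepsilon)T}\le R^{-(2+2\varepsilon)N}.$$
The last step uses $\varepsilon\le\frac18$. There are at most $R^{(2+\varepsilon)N}$ labelings, so (c) fails with probability at most $R^{-\varepsilon N}\le R^{-2}\le\frac14$. ∎

The second step turns a game into a hypergraph.

**Lemma 4.4.** *Suppose we are given a $(\sigma,k,R)$-system with $R\ge2$, and a game with alphabet size $R$ and at most $k$ constraints at each variable. Then we can construct, in polynomial time, an instance of Max-HAP$(\sigma k,\sigma)$ with profits in $\{0,1\}$ whose optimum is the largest number of constraints satisfied by a labeling.*

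*Proof.* For each variable $z$, create a part $\Pi_z$ that is a copy of $I\times A$, with cells $S_z(\alpha,a)$. Place it in $U$ if $z$ is a left variable, and in $V$ otherwise. Give distinct ports $a(z,j)\in A$ to the constraints $j$ at $z$.

For a constraint $j$ with left end $z$ and right end $z'$, and for each $(\alpha,\beta)\in\Phi_j$, create the hyperedge
$$e(j,\alpha,\beta)=S_z\bigl(\alpha,a(z,j)\bigr)\cup S_{z'}\bigl(\beta,a(z',j)\bigr)$$
with profit 1. We call these hyperedges *profitable*.

For every vertex $v$ created so far, add a *twin* $\bar v$ on the opposite side, as a part of size one. Now $|U|=|V|$. Finally, add all edges between $U$ and $V$ with profit 0.

A labeling selects one profitable hyperedge for each constraint that it satisfies. The selected hyperedges at $\Pi_z$ use the same label and different ports, so they form a matching by property 2.

Conversely, take a matching of profitable hyperedges. By property 3, all its hyperedges at $\Pi_z$ use the same label. Assign this label to $z$, and label unused variables arbitrarily. The hyperedges of the matching then belong to distinct constraints, all of which are satisfied. ∎

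*Proof of Theorem 4.1.* Put $\varepsilon=\eta/4$. For large $\kappa$, Corollary 6.2 gives a $(\sigma,k,R)$-system with
$$(1-\varepsilon)\kappa\le k\le\sigma\le\kappa,$$
where $R\ge(2k)^{1/\varepsilon}$ is a power of two. We choose $\kappa_0$ so large that (1) holds and Theorem 4.2 applies to $R$. Note that $\sigma\le s$ and $\sigma k\le\kappa^2\le d$.

Take a game from Theorem 4.2 with $\gamma=\varepsilon^2$. Sample it with $N=\lceil n/\varepsilon\rceil$ and apply Lemma 4.4. This is a randomized polynomial-time reduction to Max-HAP$(d,s)$.

Write $\tau=(2+8\varepsilon)N$. If the game has small value, then with probability at least $\frac34$ the optimum is below $\tau$. If it has large value, then with probability at least $\frac34$ the optimum is at least
$$(1-\varepsilon)^2kN\ \ge\ \frac{(1-\varepsilon)^3}{2+8\varepsilon}\,\kappa\tau\ \ge\ \frac{1-7\varepsilon}{2}\,\kappa\tau.\tag{2}$$

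Suppose that an algorithm has ratio $(\frac12-\eta)\kappa=\frac{1-8\varepsilon}{2}\kappa$. On an instance whose optimum obeys (2), its expected profit is at least $(1+\varepsilon)\tau$. The profit never exceeds $kN$, so it reaches $\tau$ with probability at least $\varepsilon\tau/(kN)\ge2\varepsilon/k$. A constant number of independent runs therefore distinguishes the two kinds of games with bounded error. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Corollary 4.5.** *Let $\eta\in(0,\frac14)$ and let $K$ be sufficiently large. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, unweighted $K$-dimensional matching cannot be approximated within $(\frac14-\eta)K$ in polynomial time.*

*Proof.* Use the instances above with $s=\lfloor K/2\rfloor$ and $d=s^2$, and keep only the profitable hyperedges. Classify their vertices by side and by coordinate in $I$. By property 1, each hyperedge has one vertex in each of these $2\sigma\le K$ classes. Give every hyperedge a private vertex in each of $K-2\sigma$ further classes. The matchings are unchanged, and $(\frac12-\eta)\lfloor K/2\rfloor\ge(\frac14-\eta)K$ for large $K$. ∎

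## 5 The Integrality Gap of the Extended Formulation

The LP relaxation of the extended formulation of [Borndörfer and Heismann, 2015] has a variable $x_e$ for each hyperedge and a variable $y_C$ for each configuration. With profits in place of costs, it reads
$$
\begin{aligned}
\text{maximize}\quad&\sum_{e\in E}p(e)x_e&&&&\text{(HAP\_ext)}\\
\text{subject to}\quad&\sum_{e\ni v}x_e=1&&\text{for all }v\in U\cup V,&&\text{(i)}\\
&\sum_{C\in\mathcal C_\Pi:\,e\in C}y_C=x_e&&\text{for all parts }\Pi\text{ and }e\in\delta(\Pi),&&\text{(ii)}\\
&x,y\ge0.&&&&\text{(iii)}
\end{aligned}
$$
A configuration has at most $d$ hyperedges, so this program has polynomial size for fixed $d$. Summing (ii) over the hyperedges that contain a fixed vertex of $\Pi$ shows that $(y_C)_{C\in\mathcal C_\Pi}$ is a probability distribution.

The *integrality gap* is the supremum of the LP optimum divided by the integer optimum, taken over all instances of Max-HAP$(d,s)$ with positive optimum.

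**Theorem 5.1.** *Let $(x,y)$ be feasible for (HAP_ext) on an instance of Max-HAP$(d,s)$, and let $\kappa=\min\{s,\sqrt d\}$. A randomized algorithm, polynomial in the size of (HAP_ext) and of $(x,y)$, finds a hyperassignment $H$ with*
$$\mathbb E\,p(H)\ \ge\ \frac{2}{\kappa\,(1+\kappa^{-1/2})^3}\sum_{e\in E}p(e)x_e.$$

*Proof.* Put $t=\kappa^{-1/2}$ and $\theta=t/(1+t)$. Independently, every part on either side becomes a *sender* with probability $\theta$ and a *receiver* otherwise. Each sender independently draws one of its configurations according to $y$.

Each receiver will choose a matching from the drawn hyperedges that meet it. Every chosen hyperedge joins a sender to a receiver, and those at a given sender belong to one configuration. The chosen hyperedges therefore form a matching, which we extend to $H$.

*Items.* Fix a part $\Pi$, and condition on its being a receiver. Let $\Gamma$ be a part on the other side. If $\Gamma$ is a sender and draws $C$, it *offers* the following items to $\Pi$.

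- If $s\le\sqrt d$, it offers each singleton $\{e\}$ with $e\in C\cap\delta(\Pi)$.
- If $s>\sqrt d$, it offers the single item $C\cap\delta(\Pi)$, provided this set is nonempty.

Every possible item $B$ is a matching and has a unique *owner* $\Gamma$. Its *trace* $T_B$ is the set of vertices of $\Pi$ that it covers. Let $w_B$ be the probability that $B$ is offered, given that its owner is a sender.

By (ii), we have $\sum_{B\ni e}w_B=x_e$ for $e\in\delta(\Pi)$. With $L_\Pi:=\sum_{e\in\delta(\Pi)}p(e)x_e$, this gives
$$\sum_Bw_B\,p(B)=L_\Pi,\qquad\sum_{B:\,v\in T_B}w_B=1\quad\text{for all }v\in\Pi.\tag{3}$$

Fix an order of all possible items. If $s\le\sqrt d$, make the items of each owner consecutive. If $s>\sqrt d$, order the items by nondecreasing trace size. Write $B\prec B'$ if $B$ precedes $B'$ and their traces intersect. We claim that
$$\sum_{B':\,B\prec B'}w_{B'}\le\kappa\quad\text{for every item }B.\tag{4}$$
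By (3), the sum is at most $|T_B|$. This proves (4) when $s\le\sqrt d$. In the other case, all later traces have size at least $|T_B|$, while $\sum_{B'}w_{B'}|T_{B'}|=|\Pi|\le d$. The sum is then at most $\min\{|T_B|,d/|T_B|\}\le\sqrt d$.

*The choice of the receiver.* Go through all possible items in order, and define
$$\pi_B=\sum_{B'\prec B}\lambda_{B'},\qquad
\lambda_B=\begin{cases}\max\{p(B)-\pi_B,\,0\}&\text{if $B$ is offered,}\\0&\text{otherwise.}\end{cases}$$
Then go through the items with $\lambda_B>0$ in reverse order. Accept an item if its trace is disjoint from all traces accepted so far.

An accepted item satisfies $p(B)=\lambda_B+\sum_{B'\prec B}\lambda_{B'}$. Every item $B'$ with $\lambda_{B'}>0$ is either accepted or satisfies $B'\prec B$ for an accepted $B$. The accepted profit is thus at least $\Lambda:=\sum_B\lambda_B$. Moreover, (4) gives
$$\sum_Bw_B\pi_B\le\kappa\Lambda.\tag{5}$$

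*The expected profit.* Let $\pi'_B$ be the value that $\pi_B$ would have if the owner of $B$ offered nothing and all other offers stayed the same. This random variable is independent of the owner's choices.

If the owner is a receiver, then $\pi_B=\pi'_B$. Hence $\mathbb E\pi_B\ge(1-\theta)\,\mathbb E\pi'_B$.

We also have $\pi_B=\pi'_B$ whenever $B$ is offered. If $s>\sqrt d$, this is because the owner offers no other item. If $s\le\sqrt d$, the owner's other offered items are disjoint from $B$, and the values $\lambda_{B'}$ of earlier owners do not depend on them. It follows that
$$\mathbb E\lambda_B\ \ge\ \theta w_B\bigl(p(B)-\mathbb E\pi'_B\bigr)\ \ge\ \theta w_B\,p(B)-t\,w_B\,\mathbb E\pi_B,$$
where we used $\theta/(1-\theta)=t$.

Summing over $B$ and using (3) and (5) yields $\mathbb E\Lambda\ge\theta L_\Pi-t\kappa\,\mathbb E\Lambda$. Since $t\kappa=1/t$, we obtain
$$\mathbb E\Lambda\ge\frac{t^2}{(1+t)^2}\,L_\Pi.$$

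Each part is a receiver with probability $1/(1+t)$. Each hyperedge meets two parts, so $\sum_\Pi L_\Pi=2\sum_ep(e)x_e$. Adding the contributions of all parts proves the theorem. ∎

The matching lower bound needs no complexity assumption and does not use Theorem 4.2.

**Theorem 5.2.** *For every $\eta\in(0,\frac12)$ and all $d,s$ with $\kappa=\min\{s,\sqrt d\}$ sufficiently large, the integrality gap of (HAP_ext) is at least $(\frac12-\eta)\kappa$.*

*Proof.* Choose $\varepsilon=\eta/4$ and a $(\sigma,k,R)$-system as in the proof of Theorem 4.1. Consider the game with one left variable, one right variable, and the $R$ constraints
$$\beta-\alpha\equiv j\pmod R,\qquad j\in[R],$$
each of weight $1/R$. Its value is $1/R$.

Sample this game with $N\ge k/\varepsilon^2$. In addition, delete every sample that has the same two ends as another sample. For a given sample, this happens with probability at most $M/N^2\le\varepsilon^2$. By Lemma 4.3(a) and Markov's inequality, at least $(1-\varepsilon)^2kN$ constraints remain with probability at least $\frac34$.

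By Lemma 4.3(c), we can fix such an outcome in which every labeling satisfies fewer than $\tau=(2+8\varepsilon)N$ constraints. Apply Lemma 4.4. The resulting instance has integer optimum below $\tau$.

We now construct an LP solution. For a variable $z$ and a label $\alpha$, take the profitable hyperedges that use $\alpha$ at $z$. There is exactly one for each constraint at $z$, because each relation is a bijection. Add the edge $\{v,\bar v\}$ for every vertex $v\in\Pi_z$ that they leave uncovered, and call the resulting set $C(z,\alpha)$.

The members of $C(z,\alpha)$ partition $\Pi_z$ and lead to pairwise different parts on the other side. Thus $C(z,\alpha)$ is a configuration of $\Pi_z$. It has at least two members, so it is not a configuration of any other part. Give it weight $1/R$, adding the weights if several labels produce the same configuration.

Set $x_e=1/R$ for every profitable hyperedge. For a vertex $v$ that is not a twin, let $\ell_v\le1$ be the sum of $x_e$ over the profitable hyperedges containing $v$. These numbers have the same sum $L>0$ on both sides. For vertices that are not twins, put
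$$x_{\{v,\bar v\}}=1-\ell_v\quad(v\in U\cup V),\qquad x_{\{\bar u,\bar v\}}=\frac{\ell_u\ell_v}{L}\quad(u\in U,\ v\in V).$$
The configurations of a twin are single edges, and we set $y_{\{e\}}=x_e$ for them. All other variables are zero.

Equations (i) hold by the definition of $\ell_v$ and $L$. Equations (ii) are immediate at the twins. They hold at $\Pi_z$ because a profitable hyperedge at $z$ lies in $C(z,\alpha)$ for exactly one label, and $\{v,\bar v\}$ lies in it for a fraction $1-\ell_v$ of the labels.

Each constraint contributes $R\cdot\frac1R=1$ to the objective. The LP optimum is therefore at least $(1-\varepsilon)^2kN$. By (2), the gap is at least $\frac{1-7\varepsilon}2\kappa\ge(\frac12-\eta)\kappa$. ∎

**Corollary 5.3.** *As $\kappa\to\infty$, the integrality gap of (HAP_ext) for Max-HAP$(d,s)$ is $(\frac12+o(1))\kappa$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the infimum of the ratios of randomized polynomial-time algorithms is also $(\frac12+o(1))\kappa$.*

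The canonical LP, which keeps only (i) and $x\ge0$, does not reach this threshold. To see this, let $r$ be the largest prime with $r+1\le\kappa$. Let $U$ and $V$ each be a single part, a copy of the projective plane of order $r$. Join each line to its copy by a hyperedge of profit 1, and add all edges with profit 0. The integer optimum is 1, while the weights $1/(r+1)$ on the lines give a value above $r$. The canonical gap is thus at least $(1-o(1))\kappa$.

## 6 Structural Results

It remains to construct systems in which $\sigma$ is close to $k$, although $R$ is a large power of $k$.

The ports will form a plane over a finite field, and the labels will be maps of that field that are affine over its prime field. The difference of two labels has to account for every line through the origin of the plane. Its nonzero values account for most of these lines. Each of its zeros is recovered from its restriction to a line over the prime field, and few such restrictions are needed.

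**Theorem 6.1.** *Let $m$ be a prime, let $h\ge1$ be an integer, and put $q=m^h$. There is a $(\sigma,k,R)$-system with*
$$k=q^2,\qquad R=q^{h+1},\qquad\sigma=q^2\Bigl(1+\frac hm+\frac{h+1}{q}\Bigr).$$

*Proof.* Let $F$ be the field with $q$ elements, and let $u_1,\dots,u_h$ be a basis of $F$ over $\mathbb F_m$. The set of ports is $A=F^2$. It is the union of its one-dimensional $F$-subspaces
$$Z_\xi=\{(a,b):a+b\xi=0\}\quad(\xi\in F),\qquad Z_\infty=F\times\{0\}.$$

The labels are the $\mathbb F_m$-affine maps $\alpha\colon F\to F$. Such a map is specified by arbitrary values at $0,u_1,\dots,u_h$. The labels therefore form an additive group of order $q^{h+1}$.

We define a list of additive maps from labels to ports, called *probes*.

(P1) For every $\xi\in F$, take $\alpha\mapsto\alpha(\xi)\cdot(-\xi,1)$.

(P2) For every $j\in[h]$ and every additive coset of $\mathbb F_mu_j$ in $F$, fix a representative $\xi_0$ and take
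$$\alpha\mapsto\bigl(\alpha(\xi_0)-\xi_0\,b_j(\alpha),\ b_j(\alpha)\bigr),\qquad\text{where }b_j(\alpha)=\frac{\alpha(u_j)-\alpha(0)}{u_j}.$$

(P3) For every $\xi\in\{0,u_1,\dots,u_h\}$, take $\alpha\mapsto(\alpha(\xi),0)$.

The list has $q+hq/m+h+1$ entries.

We claim that for every label $\alpha\ne0$ and each of the subspaces $Z_\xi$ and $Z_\infty$, some probe maps $\alpha$ to a nonzero element of that subspace. For $Z_\infty$, a probe of type (P3) does so. For $Z_\xi$ with $\alpha(\xi)\ne0$, a probe of type (P1) does so.

Now suppose that $\alpha(\xi)=0$. Since $\alpha\neq0$, it is not constant, so $b:=b_j(\alpha)\ne0$ for some $j$. Let $\xi_0$ be the representative of the coset of $\mathbb F_mu_j$ that contains $\xi$, and write $\xi=\xi_0+cu_j$ with $c\in\mathbb F_m$. Then
$$0=\alpha(\xi)=\alpha(\xi_0)+c\bigl(\alpha(u_j)-\alpha(0)\bigr)=\alpha(\xi_0)+(\xi-\xi_0)\,b.$$
Hence the value $(\alpha(\xi_0)-\xi_0b,\ b)$ of the corresponding probe (P2) is a nonzero element of $Z_\xi$. This proves the claim.

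Let $I$ be the set of pairs $(\varphi,t)$, where $\varphi$ is an entry of the list and $t\in F$. Then $|I|=\sigma$. For a label $\alpha$, define $f_\alpha\colon I\to A$ by
$$f_\alpha(\varphi,t)=t\,\varphi(\alpha).$$
By the claim, $f_\alpha$ is surjective if $\alpha\ne0$. The probes are additive, so $f_\alpha-f_\beta=f_{\alpha-\beta}$ is surjective whenever $\alpha\ne\beta$.

For a label $\alpha$ and a port $a\in A$, put
$$S(\alpha,a)=\{(i,\,f_\alpha(i)+a):i\in I\}.$$
Properties 1 and 2 of Definition 2.4 are immediate. Given $\alpha\ne\beta$ and ports $a,a'$, choose $i$ with $f_\alpha(i)-f_\beta(i)=a'-a$. The cells $S(\alpha,a)$ and $S(\beta,a')$ then share their element with first coordinate $i$. This is property 3. ∎

**Corollary 6.2.** *For every $\varepsilon\in(0,1)$ and every sufficiently large real number $\kappa$, there is a $(\sigma,k,R)$-system with $(1-\varepsilon)\kappa\le k\le\sigma\le\kappa$ in which $R$ is a power of two and $R\ge(2k)^{1/\varepsilon}$.*

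*Proof.* Fix $h=\lceil2/\varepsilon\rceil$, and let $m$ be the largest prime for which Theorem 6.1 gives $\sigma\le\kappa$. For fixed $h$ we have $\sigma=(1+O(1/m))\,m^{2h}$, and the ratio of consecutive primes tends to 1. Hence $k/\kappa\to1$ as $\kappa\to\infty$.

For large $\kappa$, the number of labels is
$$q^{h+1}\ge q\,k^{1/\varepsilon}\ge2\,(2k)^{1/\varepsilon}.$$
Discarding fewer than half of them makes their number a power of two and preserves the three properties of a system. ∎

## References

[Bar-Noy et al., 2001] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM* 48.

[Beckenbach and Borndörfer, 2016] I. Beckenbach and R. Borndörfer. An approximation result for matchings in partitioned hypergraphs. In *Operations Research Proceedings 2014*.

[Borndörfer and Heismann, 2015] R. Borndörfer and O. Heismann. The hypergraph assignment problem. *Discrete Optimization* 15, 15–25.

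[Chan and Lau, 2012] Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Mathematical Programming* 135.

[Colbourn, 2004] C. J. Colbourn. Combinatorial aspects of covering arrays. *Le Matematiche* 59.

[Cygan, 2013] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *FOCS 2013*.

[Gargano et al., 1993] L. Gargano, J. Körner, and U. Vaccaro. Sperner capacities. *Graphs and Combinatorics* 9.

[Halldórsson et al., 2000] M. M. Halldórsson, J. Kratochvíl, and J. A. Telle. Independent sets with domination constraints. *Discrete Applied Mathematics* 99.

[Hazan et al., 2006] E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity* 15.

[Lee and Manurangsi, 2024] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In *ITCS 2024*.

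[Lee et al., 2025] E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In *STOC 2025*.

[Minzer and Zheng, 2024] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *STOC 2024*.
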